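# Exact Many-User Delay of Random Scheduling and Randomized Round Robin in Finite or Heavily Loaded Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean delay in a small cell downlink with interacting queues and Rayleigh fading, without an independence approximation, as the number $K$ of user equipments (UEs) per cell grows at a fixed load $\rho$ per cell. Each access point polls, regardless of queue contents, a random one of the $J$ UEs that have waited longest. Thus $J=K$ is random scheduling (RS) and $J=1$ is round robin (RR). When $J/\log K\to\infty$ and $J/K$ converges, we express the limiting normalized delay of every UE through the largest solution of a fixed-point equation with one unknown per cell. The result holds in every finite network at all but countably many loads, even if some queues are unstable and the equation has several solutions. It holds in the infinite Poisson network when $\rho>(1+\theta)^{-1/\theta}$, where $\theta$ is the decoding threshold; at lower loads we obtain bounds. Wherever the limit is established, choosing $\log K\ll J\ll K$ multiplies the RS delay of a UE with success probability $\mu>\rho$ by $1-\mu/2$. Plain RR has no such guarantee: in two adjacent cells, it can leave a positive fraction of UEs with infinite delay at loads where RS leaves none.

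## I. Introduction

A small access point (SAP) in an internet-of-things network serves many UEs, each with little traffic. RS and RR are the simplest ways to share the channel among them, and an operator needs to know the delay that each one produces. The question is hard for two reasons: *i*) an SAP interferes only when it has a packet to send, so every queue depends on the history of the others; *ii*) in an irregular deployment, stable and unstable queues coexist, and the interaction itself decides which are which.

Yang, Wang, and Quek [1] derived delay distributions for RS and RR and concluded that RR is better under all traffic conditions. They assumed that service is independent across slots and took the success probability from an approximate fixed-point equation [2], an approach developed further in [3]. Zhong, Quek, and Ge [4] gave bounds from dominant and modified systems.

Exact work on interacting queues has concentrated on stability. The criteria of Szpankowski [5] and of Borst, Jonckheere, and Leskelä [6] involve stationary laws of partly saturated subsystems, which are generally unknown. The result closest to ours is due to Bordenave, McDonald, and Proutière [7], who found the stability region of slotted Aloha with many users. They also obtained weak convergence of stationary laws, assuming positive recurrence, tightness, and a globally attracting mean-field equilibrium. These assumptions can fail in the model of [1], and weak convergence alone does not control mean delay. Multiple mean-field solutions also appear in the uplink model of [8].

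In this work, we solve the interacting model of [1] in the many-user limit, for finite networks at all but countably many loads and for the infinite Poisson network under heavy load. We prove which fixed point determines the long-run delay, and we prove convergence of the mean delay itself. The gain that [1] predicts for RR is attained once the polling order is slightly randomized, and it can fail without this randomization.

## II. System Model

Let $\Phi\subset\mathbb R^2$ be the set of SAPs. In a *finite network*, $\Phi$ is any finite subset of a compact convex region with nonempty interior, and the cell $V_x$ is the Voronoi cell of $x$ within that region. In the *Poisson network*, $\Phi$ is a homogeneous Poisson point process and $V_x$ is the whole Voronoi cell. We regard the cells as disjoint, so each location has one serving SAP.

Let $\nu_x$ be the uniform law on $V_x$. The $K$ UEs of SAP $x$ are placed at the first $K$ points of an i.i.d. sequence with law $\nu_x$, independently across cells. UE $u$ has location $z_u$. Unless stated otherwise, we condition on all locations and assume, as holds almost surely, that the empirical law in each cell converges weakly to $\nu_x$.

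Time is slotted. Each UE has an infinite first-in first-out buffer and independent Bernoulli arrivals of rate $\xi=\rho/K$, where $0<\rho<1$. In every slot, each SAP polls one UE. It transmits if that buffer is nonempty and is silent otherwise. Transmit powers are equal, the path loss exponent is $\alpha>2$, and Rayleigh fading is independent across links and slots. A packet leaves when its signal-to-interference ratio exceeds $\theta>0$.

We consider the following protocol, run independently in each cell and started from a uniformly random order.

*Window scheduling:* The *window* consists of the $J$ UEs that were polled least recently. The SAP polls one of them uniformly at random.

The case $J=K$ is RS, and $J=1$ is RR. The underlying chain on orders is a known card shuffle [9]. Our limit regime is

$$K\to\infty,\qquad J/\log K\to\infty,\qquad J/K\to\beta\in[0,1],\qquad \rho\text{ fixed}.\tag{1}$$

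## III. Analysis

### A. Preliminaries

*1) Service rate:* For $z\in V_x$ and $y\ne x$, put

$$w_y(z)=\frac{\theta\|z-x\|^\alpha}{\theta\|z-x\|^\alpha+\|z-y\|^\alpha}\le\frac{\theta}{1+\theta},\qquad 
\mu(z;a)=\prod_{y\ne x}\bigl(1-a_yw_y(z)\bigr),\tag{2}$$

where $a\in[0,1]^\Phi$. In the Poisson network, almost surely every cell is compact and $\sum_yw_y$ converges uniformly on it. Hence, in both cases, $\mu$ is continuous and bounded away from zero on each cell.

Let $B_y(t)$ indicate that SAP $y$ transmits in slot $t$. Under Rayleigh fading, a transmission to $u$ succeeds with conditional probability $\mu(z_u;B(t))$. With arrival indicators $X_u(t)$ and independent uniform variables $U_x(t)$, the exact dynamics for a UE $u$ of SAP $x$ are

$$\begin{aligned}
Q_u(t+1)&=(Q_u(t)-S_u(t))^++X_u(t),\\
S_u(t)&=\mathbf 1\{u\text{ is polled in slot }t,\ U_x(t)\le\mu(z_u;B(t))\}.
\end{aligned}\tag{3}$$

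These dynamics are monotone: larger queues give larger $B$ and smaller $S$. Vector inequalities are componentwise throughout.

*2) Mean delay:* We use the metric of [1].

**Definition 1.** Start with empty buffers. The mean delay $D_u\in[1,\infty]$ is the long-run average, over the packets of $u$, of the number of slots between arrival and delivery.

**Lemma 1.** *For $2\le J\le K$, recursion (3) has a minimal stationary solution with values in $\{0,1,\dots,\infty\}$. It is ergodic and satisfies*

$$Q_u(t)=\sup_{n\ge1}\Bigl[\sum_{s=t-n}^{t-1}X_u(s)-\sum_{s=t-n+1}^{t-1}S_u(s)\Bigr].\tag{4}$$

*Moreover, $D_u=\mathbb E[Q_u(0)]/\xi$ almost surely.*

*Proof:* See Appendix A. ∎

### B. Delay Analysis

We first consider a *reference queue*. It has the same polls and arrivals as a real UE, but each poll is independently *marked* with probability $p$. A marked poll removes one packet if there is one.

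**Lemma 2.** *For $p>\rho$, the mean delay of the reference queue is*

$$d_{K,J}(p)=\frac{K-\rho-\frac p2\bigl(K-1-\frac{J(J-1)}K\bigr)}{p-\rho}.\tag{5}$$

*The stationary probability that it is nonempty and in the window is $J\rho/(Kp)$.*

*Proof:* See Appendix B. ∎

For $J=K$ and $J=1$, (5) gives Lemmas 1 and 2 of [1]. In regime (1), $K/d_{K,J}(p)$ converges, uniformly on $(\rho,1]$, to

$$\psi(p)=\frac{(p-\rho)^+}{1-(1-\beta^2)p/2}.$$

This function is nondecreasing and Lipschitz on $[0,1]$.

To describe the interaction, we use the load-coupling equation (compare [10])

$$a=F(a),\qquad F_x(a)=\int_{V_x}\min\Bigl\{1,\frac{\rho}{\mu(z;a)}\Bigr\}\,\nu_x(dz).\tag{6}$$

The map $F$ is monotone and continuous in the product topology. Its iterates from the all-ones vector therefore decrease to the largest solution, denoted by $b(\rho)$. Every $a\in[0,1]^\Phi$ with $a\le F(a)$ satisfies $a\le b(\rho)$. The vector $b(\rho)$ is nondecreasing in $\rho$, and we write $b(\rho-)$ for its left limit.

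For a set $\Gamma$ of locations, the following map treats the UEs in $\Gamma$ as saturated:

$$G_x^{\Gamma,\rho}(a)=\nu_x(\Gamma)+\int_{V_x\setminus\Gamma}\min\Bigl\{1,\frac{\rho}{\mu(z;a)}\Bigr\}\,\nu_x(dz).$$

**Lemma 3.** *(i) In a finite network, let $\Gamma=\{z:\mu(z;b(\rho))\le\rho\}$. The iterates of $G^{\Gamma,\rho}$ from $0$ increase to $b(\rho)$.*

*(ii) If $\rho>(1+\theta)^{-1/\theta}$, then (6) has exactly one solution, in both finite and Poisson networks.*

*Proof:* See Appendix C. ∎

Our main result concerns the true interacting queues.

**Theorem 1.** *Consider a finite network in regime (1). At every load, uniformly over the UEs,*

$$\psi\bigl(\mu(z_u;b(\rho))\bigr)-o(1)\le\frac K{D_u}\le\psi\bigl(\mu(z_u;b(\rho-))\bigr)+o(1).\tag{7}$$

*Suppose that $b(\rho-)=b(\rho)$, which excludes at most countably many loads. Put $\mu_u=\mu(z_u;b(\rho))$ and fix $\gamma>0$. Then, uniformly over the UEs with $\mu_u\ge\rho+\gamma$,*

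$$\frac{D_u}K=\frac{1-(1-\beta^2)\mu_u/2}{\mu_u-\rho}+o(1).\tag{8}$$

*For all large $K$, every UE with $\mu_u\le\rho-\gamma$ has $D_u=\infty$.*

*Proof:* See Appendices D and E. ∎

For the Poisson network and a finite set $\Lambda\subset\Phi$, let $b^{\Lambda,0}(\rho)$ be the largest solution of (6) on $\Lambda$ when all other coordinates are held at $0$. Define

$$b^-=\sup_{\Lambda,\ \rho'<\rho}b^{\Lambda,0}(\rho').$$

**Theorem 2.** *Consider the Poisson network in regime (1). At every load, almost surely, (7) holds uniformly over the UEs of each fixed cell, with $b^-$ in place of $b(\rho-)$.*

*If $\rho>(1+\theta)^{-1/\theta}$, then $b^-=b(\rho)$ and all conclusions of Theorem 1 hold in each cell. For a typical UE, averaging also over the locations, we then have*

$$\lim_{K\to\infty}\mathbb P(D_u\le KT)=\mathbb P\Bigl(\mu_u\ge\frac{1+\rho T}{T+(1-\beta^2)/2}\Bigr)\tag{9}$$

*for all but countably many $T>0$.*

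*Proof:* See Appendix F. ∎

Equation (6) does not involve $J$. Comparing $\beta=0$ with $\beta=1$ in (8) therefore gives the following.

**Corollary 1.** *Consider a finite network with $b(\rho-)=b(\rho)$, or a fixed cell of the Poisson network with $\rho>(1+\theta)^{-1/\theta}$. If $\log K\ll J\ll K$, then for every $\gamma>0$, uniformly over the UEs with $\mu_u\ge\rho+\gamma$,*

$$D_u/D_u^{\rm RS}=1-\mu_u/2+o(1).$$

**Remark 1.** The limiting relative saving lies between $\rho/2$ and $1/2$, so the guaranteed gain increases with the load. By (8), the windows $\log K\ll J\ll K$ are optimal within regime (1) for all these UEs simultaneously.

**Remark 2.** At $\theta=0$ dB, the condition in Theorem 2 is $\rho>1/2$. In (9), the law of $\mu_u$ takes the place of the distribution $F^\Phi$ of [1]. We do not claim that the two are equal.

## IV. Examples

We first show that the choice of solution in (6) matters. Take $\theta=1$ and $\rho=0.28$, and put three SAPs on an equilateral triangle centered in the unit disc. As the triangle shrinks, $w_y\to1/2$ almost everywhere, and

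$$F_x(a,a,a)\to\min\{1,\rho/(1-a/2)^2\}.$$

This limit equals $0.63$ at $a=2/3$. For a small triangle, (6) therefore has a solution below $2/3$. That solution gives $\mu\ge4/9>\rho$ everywhere, so it predicts finite delay for every UE.

However, the limit equals $1$ at $a=0.95$, even at load $0.279$. Hence $b(\rho-)\ge0.95$ for a small triangle. Since $(1-0.95/2)^2<0.276$, (7) shows that $D_u/K\to\infty$ for all but a fraction of UEs that vanishes as the triangle shrinks.

We next show that Theorem 1 does not extend to $J=1$.

**Proposition 1.** *For every finite network with two SAPs, there is $\rho_1>1/(1+\theta)$ such that the following holds for $1/(1+\theta)<\rho<\rho_1$. In regime (1), and in particular under RS, $\max_uD_u=O(K)$. Under RR, with probability tending to one, at least a fixed positive fraction of UEs has $D_u=\infty$.*

*Proof:* Let $f(\rho)=\max_xF_x(1,1)$, which is continuous in $\rho$. Since $w_y<\theta/(1+\theta)$ almost everywhere, $f<1$ at $\rho=1/(1+\theta)$. At slightly larger loads,

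$$\mu(z;b(\rho))\ge1-f(\rho)\frac{\theta}{1+\theta}>\rho,$$

and (7) gives the first claim.

Under RR, the network splits into $K$ pairs of UEs that are always polled together. In each cell, the set $\{1-w_y<\rho\}$ contains a neighborhood of the common boundary and has positive area. By the law of large numbers, a positive fraction of the pairs has both UEs in these sets.

While both queues of such a pair are nonempty, both have positive drift per round. From any state, the probability that both fill and then grow linearly without ever emptying is bounded below. By Lévy's zero-one law, this eventually happens almost surely. ∎

## V. Conclusion

We obtained the many-user limit of the mean delay for interacting small cell queues, in finite networks outside a countable set of loads and in the heavily loaded Poisson network. In these settings the largest solution of (6) determines the delay, and a slightly randomized RR improves on RS for every UE with $\mu_u>\rho$. For the infinite Poisson network at lower loads we have proved only bounds; they coincide whenever $b^-=b(\rho)$. Deciding when this equality holds, and finding rates of convergence in $K$, remain open.

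## Appendix

For finite networks we allow $\mu(z;a)$ to contain an extra continuous factor $\kappa(z)\in(0,1]$. This will represent external interference in Appendix F.

### A. Proof of Lemma 1

The scheduler state is the ordered list of the last $K-J$ polled UEs. For $2\le J<K$, the scheduler can follow any cyclic order of its current list and window, and can swap consecutive UEs in that order. It is therefore irreducible. It has cycles of lengths $K$ and $K-1$, so it is aperiodic. By symmetry, its stationary law is uniform. For $J=K$ the polls are i.i.d. Thus the driving sequence, extended to all $t\in\mathbb Z$, is stationary and mixing.

Let $Q^{[m]}(t)$ be the state at time $t$ after an empty start at $t-m$. By monotonicity it increases to a limit $Q(t)$, as in Loynes' construction [11]. The corresponding activities increase and the services decrease, so $Q$ solves (3). It is minimal by monotonicity, and ergodic as a function of the driving sequence. Iterating (3) gives "$\ge$" in (4). Each approximation has services at least $S$, which gives "$\le$".

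For $t\ge m$, the process started empty at time $0$ lies between $Q^{[m]}(t)$ and $Q(t)$. By the ergodic theorem and monotone convergence, its time average tends to $\mathbb E Q(0)$. The same sandwich applies to its services. Little's law gives the delay when this mean is finite. When it is infinite, we use that the total delay of the packets arriving before time $t$ is at least the sum of the queue lengths up to $t$. ∎

### B. Proof of Lemma 2

After a poll, a UE spends $K-J$ slots outside the window. It then waits for a geometric time $\zeta\ge1$ with mean $J$. Its polls thus form a renewal process with intervals $\tau=K-J+\zeta$, of mean $K$ and variance $J(J-1)$.

The interval $\tau_*$ between marked polls is a geometric sum of these intervals. Hence $\mathbb E\tau_*=K/p$ and

$$r:=\frac{\mathbb E[\tau_*(\tau_*-1)]}{2\mathbb E\tau_*}=\frac12\Bigl(\frac{J(J-1)}K+\frac{K(2-p)}p-1\Bigr).$$

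The backlog left by a marked poll obeys $R'=(R+M-1)^+$. Here $M$ is independent of $R$ and is binomial with parameters $\tau_*,\xi$, so its mean is $\lambda=\rho/p<1$. The standard second-moment identity gives

$$\mathbb ER=\frac{\mathbb E[M(M-1)]}{2(1-\lambda)}=\frac{\xi\lambda r}{1-\lambda}.$$

Averaging over one interval gives the mean queue length $\mathbb ER+\xi(r+1)$. The delay is therefore $1+r/(1-\lambda)$, which is (5).

Finally, the departure rate $\xi$ equals $p/J$ times the probability that the queue is nonempty and in the window. ∎

### C. Proof of Lemma 3

*(i)* Write $b=b(\rho)$ and $G=G^{\Gamma,\rho}$. Since $G(b)=b$, the iterates increase to a fixed point $g\le b$. Suppose that $v=b-g\ne0$.

For $z\notin\Gamma$, put $h_z(s)=\rho/\mu(z;b+sv)$, so that $h_z(-1)\le h_z(0)<1$. By (2), $\log h_z$ is convex and is either constant or strictly increasing. Hence $h_z$ is constant or strictly convex. If $v_x>0$, it follows that

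$$v_x=\int_{V_x\setminus\Gamma}\bigl(h_z(0)-h_z(-1)\bigr)\,\nu_x(dz)<\int_{V_x\setminus\Gamma}h_z'(0)\,\nu_x(dz).$$

For such $x$, the set $V_x\setminus\Gamma$ has positive measure, so $b_x<1$. Thus $b+sv\in[0,1]^\Phi$ for small $s>0$.

By dominated convergence, the last integral is the right derivative of $F_x(b+sv)$ at $s=0$. Hence $F_x(b+sv)\ge b_x+sv_x$ for small $s>0$. When $v_x=0$, this inequality follows from monotonicity. We obtain $b+sv\le F(b+sv)$, so $b+sv\le b$, a contradiction.

*(ii)* Every solution has coordinates in $[\rho,1]$. For two solutions $a,a'$, put

$$\Delta=\sup_x|\log(a_x/a'_x)|<\infty,\qquad a^s_y=a_y^{1-s}(a'_y)^s,\qquad \varphi(s)=-\log\mu(z;a^s).$$

For $0\le r\le\theta/(1+\theta)$, convexity of the exponential gives

$$\frac r{1-r}\le-\frac{\theta}{\log(1+\theta)}\log(1-r).$$

Apply this with $r=a_y^sw_y(z)$ and sum over $y$. This yields $|\varphi'|\le\Delta\theta\varphi/\log(1+\theta)$.

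The logarithm of the integrand in (6) is $\log\rho+\min\{\varphi,\log(1/\rho)\}$. It is therefore Lipschitz in $s$ with constant $\chi\Delta$, where

$$\chi=\frac{\theta\log(1/\rho)}{\log(1+\theta)}<1.$$

The integrands for $a$ and $a'$ thus differ by a factor of at most $e^{\chi\Delta}$. Integration gives $\Delta\le\chi\Delta$, so $\Delta=0$. ∎

### D. Three Estimates

Call a quantity *negligible* if it is $O(K^{-q})$ for every $q$. Put $L=K^2$ and $\ell=K^{10}$. Let $\mathcal F_t$ contain all randomness before slot $t$. All estimates hold for large $K$, uniformly over the UEs.

Consider a cell of reference queues that share one scheduler. A poll of $u$ is marked with probability $p_u$, independently of the past and the arrivals. Let $\sigma_u(t)$ indicate a marked poll, and define

$$Y_{u,n}(t)=\sum_{s=t-n}^{t-1}X_u(s)-\sum_{s=t-n+1}^{t-1}\sigma_u(s),$$

$$\bar Q_u(t)=\max_{1\le n<L}Y_{u,n}(t),\qquad E_{u,n}(t)=\{Y_{u,n}(t)>-n/L\}.$$

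Thus $\bar Q_u(t)$ is the reference queue started empty at time $t-L+1$.

**Lemma 4.** *Fix $\gamma>0$. There is $c>0$ such that, for $p_u\ge\rho+\gamma$ and $n\ge L$,*

$$\mathbb P(E_{u,n}(t)\mid\mathcal F_{t-n})\le3e^{-c\sqrt n}.$$

*Up to negligible errors, $\mathbb E\bar Q_u=\xi d_{K,J}(p_u)$ and $\mathbb P(u\text{ in window},\ \bar Q_u>0)=J\rho/(Kp_u)$.*

*Proof:* Let $\varepsilon=\gamma/10$ and $m=\lfloor(1-\varepsilon)(n-1)/K\rfloor$. The variables $\tau/K$ have mean one and a uniformly bounded exponential moment. From any scheduler state, the time to the next poll is stochastically at most $\tau$. By Chernoff's bound, each of the following fails with conditional probability at most $e^{-cn/K}$:

- the last $n-1$ slots contain at least $m$ polls of $u$;
- the first $m$ polls from slot $t-n+1$ on carry at least $(p_u-\varepsilon)m$ marks;
- the last $n$ slots contain at most $(\rho+\varepsilon)n/K$ arrivals.

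Together they give $Y_{u,n}\le-\gamma n/(2K)\le-n/L$. The bound follows from $n/K\ge\sqrt n$.

The stationary reference queue exceeds $\bar Q_u$ by at most $\sum_{n\ge L}n\mathbf 1_{E_{u,n}}$, which has negligible mean. Lemma 2 gives the remaining claims. ∎

**Lemma 5.** *Let the $p_u$ be arbitrary. For each UE of the cell, choose $I_u(t)$ to be either $\mathbf 1\{u\text{ in window at }t\}$ or $\mathbf 1\{u\text{ in window at }t,\ \bar Q_u(t)>0\}$. For fixed $0<\eta\le1$,*

$$\mathbb P\Bigl(\Bigl|\sum_u\bigl(I_u(t)-\mathbb EI_u(t)\bigr)\Bigr|>\eta J\ \Big|\ \mathcal F_{t-\ell}\Bigr)\le2e^{-\eta^2J/32}.$$

*In regime (1), this bound is negligible.*

*Proof:* We use the inequality of Carlen, Lieb, and Loss [12, Eq. (1.4)]: for a uniform permutation $\pi$ of $\{1,\dots,J\}$ and nonnegative functions $h_j$,

$$\mathbb E\prod_jh_j(\pi(j))\le\prod_j\bigl(\mathbb E\,h_j(\pi(j))^2\bigr)^{1/2}.\tag{10}$$

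Call the number of slots until a UE enters the window its *phase*; the phase is zero inside the window. The phase and the truncated reference queue of a single UE form a Markov chain with respect to $(\mathcal F_s)$. Hence

$$H_u(s)=\mathbb E[e^{2\lambda I_u(t)}\mid\mathcal F_s]$$

depends only on that UE's state.

In one slot, the transitions of different UEs are conditionally independent given the poll. Realize the poll as the window member with $\pi(u)=1$. Jensen's inequality for the arrivals and marks, followed by (10), gives

$$\mathbb E\Bigl[\prod_uH_u(s+1)^{1/2}\ \Big|\ \mathcal F_s\Bigr]\le\prod_uH_u(s)^{1/2}.$$

Put $m=\sum_u\mathbb E[I_u(t)\mid\mathcal F_{t-\ell}]\le J$. Iterating the last inequality, for $|\lambda|\le1/2$,

$$\mathbb E\bigl[e^{\lambda\sum_uI_u(t)}\mid\mathcal F_{t-\ell}\bigr]\le e^{m(e^{2\lambda}-1)/2}\le e^{\lambda m+2\lambda^2J}.$$

Taking $\lambda=\pm\eta/8$ gives the stated bound for a deviation of $\eta J/2$ from $m$.

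It remains to compare $m$ with the stationary mean. We use a Mineka coupling [13] of two phases, whose next window entries differ by at most $K$ slots. For a UE already in the window, the current slot counts as an entry.

Couple the successive geometric waits so that they equal $(1,2)$ and $(2,1)$, each with probability $q=(J-1)/J^2\ge1/(2K)$, and agree otherwise. The difference between the entry times is then a lazy simple random walk. It avoids zero for $K^7$ steps with probability $O(K/\sqrt{qK^7})=O(K^{-2})$. By Markov's inequality, these steps last more than $\ell-L$ slots with probability $O(K^{-2})$. After the walk hits zero, keep the phases equal.

The conditional law of each phase at time $t-L+1$ is thus within total variation $O(K^{-2})$ of its stationary law. Summing over the UEs gives $m-\sum_u\mathbb EI_u=O(1/K)$. ∎

To control means, we must also exclude rare but very long periods of high interference. For a stationary $\{0,1\}$-valued process $Z$, define

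$$W_\delta[Z](t)=\sup_{n\ge0}\Bigl(\sum_{s=t-n}^{t-1}Z(s)-\delta n\Bigr).$$

Call a family of such processes, indexed by $K$, *sparse* if $\mathbb EW_{K^{-m}}[Z](0)$ is negligible for every $m\ge1$.

**Lemma 6.** *(a) A sparse process has negligible mean. A stationary indicator process bounded by a fixed finite sum of sparse processes is sparse.*

*(b) If $Z$ is sparse, so is $\mathbf 1\{W_{1/L}[Z]>0\}$.*

*(c) For $n\ge L$, let $Z_n(t)$ be stationary $\mathcal F_t$-measurable indicators with $\mathbb P(Z_n(t)=1\mid\mathcal F_{t-n})\le\varepsilon_n$. If $\sum_nn^3\varepsilon_n$ is negligible, then $\sup_nZ_n$ is sparse.*

*Proof:* (a) Use $W_\delta[Z](t+1)\ge(1-\delta)Z(t)$ and $W_{\delta+\delta'}[Z+Z']\le W_\delta[Z]+W_{\delta'}[Z']$.

(b) Write $\delta=1/L$, $W=W_\delta[Z]$, and $Z'=\mathbf 1\{W>0\}$. The recursion $W(s+1)=(W(s)+Z(s)-\delta)^+$ gives

$$\delta Z'(s+1)\le Z(s)+W(s)-W(s+1).$$

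Summing,

$$\delta\sum_{s=t-n}^{t-1}Z'(s)\le W(t-n-1)+\sum_{s=t-n-1}^{t-2}Z(s).$$

Insert the definition of $W$, subtract $\delta\delta'n$, and take the supremum over $n$. For $\delta'\le1$, this gives $\delta W_{\delta'}[Z'](t)\le W_{\delta\delta'}[Z](t-1)$, which proves the claim.

(c) Fix $\delta=K^{-m}$ and put $\delta_n=\delta/n^2$. Then $\sum_{n\ge L}\delta_n\le\delta$, and for large $K$ we have $\varepsilon_n\le\delta_n/2$ for all $n$.

Split the slots into residue classes modulo $n$. Along each class, $Z_n$ is stochastically dominated by i.i.d. Bernoulli$(\varepsilon_n)$ variables. Kingman's bound [14] states that a random walk with step mean $-h<0$ and step variance $v$ has expected supremum at most $v/(2h)$. Each class therefore contributes at most $\varepsilon_n/\delta_n$ to $\mathbb EW_{\delta_n}[Z_n]$. Consequently,

$$\mathbb EW_\delta[\sup_nZ_n]\le\sum_n\frac{n\varepsilon_n}{\delta_n}=\delta^{-1}\sum_nn^3\varepsilon_n.\qquad∎$$

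### E. Proof of Theorem 1

We work with the stationary process of Lemma 1. Let $A_x(t)$ be the fraction of the window of SAP $x$ that has nonempty queues. Vectors such as $b\pm\varepsilon$ are clipped to $[0,1]^\Phi$, and all tolerances are small enough that $\rho+\gamma<1$.

*Step 1: Coupling with reference queues.* List the window of each SAP $y$ with nonempty queues first, breaking ties by label. Subtract an independent uniform variable from the rank of the polled UE, divide by $J$, and call the result $R_y(t)$. Given $\mathcal F_t$, the $R_y(t)$ are independent and uniform on $(0,1)$, and

$$B_y(t)=\mathbf 1\{R_y(t)<A_y(t)\}.$$

For a deterministic vector $a$, define $\sigma_u(t)$ as $S_u(t)$ in (3), with $B_y(t)$ replaced by $\mathbf 1\{R_y(t)<a_y\}$. The marks in cell $x$ use only the $R_y$ with $y\ne x$. Each cell, taken separately, is therefore a reference cell as in Appendix D, with $p_u=\mu(z_u;a)$. Furthermore,

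$$A(t)\le a\ \Rightarrow\ S_u(t)\ge\sigma_u(t),\qquad A(t)\ge a\ \Rightarrow\ S_u(t)\le\sigma_u(t).\tag{11}$$

*Step 2: Upper bound on delay.* Suppose that $Z=\mathbf 1\{A\not\le a\}$ is sparse, and put $W=W_{1/L}[Z]$. Call $u$ *safe* if $p_u\ge\rho+\gamma$. By (4) and (11),

$$Q_u(t)\le\sup_{n\ge1}\Bigl(Y_{u,n}(t)+\sum_{s=t-n}^{t-1}Z(s)\Bigr).\tag{12}$$

Let $\mathcal B(t)$ be the event that $W(t)>0$ or that $E_{u,n}(t)$ occurs for some safe $u$ and some $n\ge L$. Its indicator is sparse by Lemmas 4 and 6.

Outside $\mathcal B(t)$, the sum in (12) is at most $n/L$. It therefore vanishes for $n<L$, and for safe $u$ the terms with $n\ge L$ are nonpositive. Thus $Q_u(t)\le\bar Q_u(t)$ for all safe UEs outside $\mathcal B(t)$. In general, (12) gives, for safe $u$,

$$Q_u\le\bar Q_u+(L+1)\mathbf 1_{\mathcal B}+W+\sum_{n\ge L}2n\mathbf 1_{E_{u,n}}.$$

The last three terms have negligible mean. Hence

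$$D_u\le d_{K,J}(p_u)+o(1)\quad\text{for safe }u.\tag{13}$$

Next we improve the vector $a$. Fix a small $\eta>0$ and take $\gamma=\rho\eta/3$. In Lemma 5, include the condition $\bar Q_u>0$ exactly for the safe UEs. Outside $\mathcal B$, we have $JA_x\le\sum_uI_u$, with the sum over cell $x$. Every unsafe UE has $\min\{1,\rho/p_u\}\ge1-\gamma/\rho$. Lemma 4 and convergence of the empirical laws give

$$\frac1J\sum_u\mathbb EI_u\le F_x(a)+\eta/3+o(1).$$

A deviation of $\eta J/3$ has a sparse indicator, by Lemma 5 and Lemma 6(c) with the single index $n=\ell$. We conclude that $\mathbf 1\{A\not\le F(a)+\eta\}$ is sparse.

The hypothesis holds trivially for the all-ones vector. Since $F$ is continuous and its iterates decrease to $b(\rho)$, finitely many applications show that $\mathbf 1\{A\not\le b(\rho)+\varepsilon\}$ is sparse for every $\varepsilon>0$.

Now apply (13) with $a=b(\rho)+\varepsilon$. For unsafe UEs, use $K/D_u\ge0$ and $\psi(p_u)\le2\gamma$. Letting $K\to\infty$ and then $\varepsilon,\gamma\to0$ proves the left inequality in (7).

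*Step 3: A partly saturated network.* Fix $\rho'<\rho''<\rho$, and put

$$b'=b(\rho'),\qquad\Gamma=\{z:\mu(z;b')<\rho''\},\qquad G=G^{\Gamma,\rho}.$$

In the *frozen network*, the queues located in $\Gamma$ are held at infinity. Appendix A and Step 1 apply to this network as well.

Suppose that $\mathbb P(A\not\ge a)$ is negligible in the frozen network. Add independent marks to raise each $p_u$ to $\max\{\mu(z_u;a),\rho+\gamma\}$. This preserves the second implication in (11). Outside an event of probability at most $L\,\mathbb P(A\not\ge a)$, we have $A\ge a$ throughout the preceding $L$ slots, and hence

$$Q_u(t)\ge\bar Q_u(t)\quad\text{for all }u.\tag{14}$$

In Lemma 5, include the condition $\bar Q_u>0$ exactly for the unfrozen UEs. Then (14) implies $JA_x\ge\sum_uI_u$. Since $\Gamma$ is relatively open, the function integrated in $G_x(a)$ is lower semicontinuous. Lemma 4 and the portmanteau theorem give

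$$\frac1J\sum_u\mathbb EI_u\ge G_x(a)-\gamma/\rho-o(1).$$

By Lemma 5, $\mathbb P(A\not\ge G(a)-\eta)$ is negligible for every $\eta>0$.

The map $G$ is continuous and monotone, and it dominates the map of Lemma 3(i) at load $\rho'$. Start at $a=0$ and iterate finitely often. For every $\varepsilon>0$, we obtain, in the frozen network,

$$\mathbb P(A\not\ge b'-\varepsilon)\ \text{ is negligible}.\tag{15}$$

*Step 4: The frozen queues are unstable in the real network.* We use the saturation argument of [5], [6]. Choose $\varepsilon$ so that $\mu(z;b'-\varepsilon)\le(\rho''+\rho)/2$ on $\Gamma$. By (11) and (15), for large $K$, every frozen UE satisfies

$$\mathbb ES_u\le\frac{\rho''+\rho}{2K}+\mathbb P(A\not\ge b'-\varepsilon)<\xi.$$

Fix such a $K$, and start the frozen network at time $0$ with its other queues empty. By Appendix A, $\sum_{s=0}^{t-1}(X_u(s)-S_u(s))\to\infty$ almost surely for every frozen $u$. There are finitely many UEs and scheduler states. We can therefore choose an integer $M$ such that, from every scheduler state, all these sums stay above $-M$ forever with probability at least $1/2$.

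Now start the real network with $M$ packets in each queue in $\Gamma$ and none elsewhere. On the event just described, the queues in $\Gamma$ never empty. By induction over slots, the two networks then have identical services, and these queues tend to infinity.

In the stationary real network, all queues hold at least $M$ packets at time $0$ with positive probability. For example, this happens after $KM$ slots of cyclic polling in which every UE receives a packet in every slot. By monotonicity, $Q_u(t)\to\infty$ with positive probability for each $u$ in $\Gamma$.

This is impossible for an almost surely finite stationary sequence. The event $\{Q_u(0)=\infty\}$ is shift invariant, so by ergodicity it has probability one. The real stationary process consequently solves the frozen recursion and dominates its minimal solution. Hence (15) holds in the real network.

*Step 5: Lower bound on delay.* We can now apply (14) to the real network with $a=b'-\varepsilon$. Since $\bar Q_u\le L$,

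$$\mathbb EQ_u\ge\mathbb E\bar Q_u-L^2\,\mathbb P(A\not\ge a).$$

By Lemma 4,

$$D_u\ge d_{K,J}\bigl(\max\{\mu(z_u;b'-\varepsilon),\rho+\gamma\}\bigr)-o(1).$$

Let $K\to\infty$, and then let $\varepsilon,\gamma\to0$ and $\rho'\uparrow\rho$. This proves the right inequality in (7), and (8) follows when $b(\rho-)=b(\rho)$. A monotone function with finitely many coordinates has at most countably many jumps.

Finally, fix $\gamma>0$. When $\rho'$ is close enough to $\rho$, the set $\Gamma$ contains every location with $\mu(z;b(\rho-))\le\rho-\gamma$. By Step 4, for large $K$ all UEs at these locations have infinite delay. This last conclusion holds at every load. ∎

### F. Proof of Theorem 2

Fix a finite set $\Lambda\subset\Phi$. By monotonicity, its delays lie between those obtained when all outside SAPs are silent and when they always transmit. These are finite networks with $\kappa=1$ and $\kappa=\prod_{y\notin\Lambda}(1-w_y)$, respectively. The proof of Theorem 1 applies to both.

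Let $b^{\Lambda,1}(\rho)$ be the largest solution for the second network, extended by $1$ outside $\Lambda$. Iterating from the all-ones vector shows that $b^{\Lambda,1}(\rho)$ decreases with $\Lambda$ and dominates every solution of (6). By dominated convergence, its limit solves (6), and so equals $b(\rho)$. Similarly, $b^{\Lambda,0}(\rho')$ increases with $\Lambda$ and $\rho'$, and its limit $b^-$ solves (6) at load $\rho$.

The corresponding functions $\mu$ converge uniformly on each cell. Apply (7) to the two finite networks and let $\Lambda\uparrow\Phi$. This proves the first claim. The last paragraph of Appendix E, applied with $\Lambda$ large, also gives $D_u=\infty$ for large $K$ whenever $\mu(z_u;b^-)\le\rho-\gamma$.

If $\rho>(1+\theta)^{-1/\theta}$, Lemma 3(ii) gives $b^-=b(\rho)$. Take the typical UE to be the first UE of the SAP at the origin under the Palm distribution. Then $K/D_u\to\psi(\mu_u)$ almost surely, and hence in distribution. Solving $\psi(\mu_u)\ge1/T$ gives (9) at every continuity point. ∎
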